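\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{A Sharp Population Threshold for a Class of Constrained\\ Linear Quadratic Recursive Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many agents a constrained linear-quadratic recursive game needs before its mean field limit predicts the equilibrium cost, when the weight $\lambda$ on relative recursive utility is large. We assume constant coefficients, uncontrolled volatility, zero terminal utility and an invertible control coefficient in the backward equation. Without a constraint the relative error is at most $1/N$ for every $\lambda$. If the recession cone of the control set has interior points and contains no line, and the noise reaches the utilities, the cost of the exact Nash equilibrium is asymptotic to $\kappa\log\min(N,\lambda)$ with an explicit $\kappa>0$. If moreover the control set is a polyhedron and the noise in the utility flow is nondegenerate, we find the cost up to a bounded error, and the mean field error stays bounded if and only if $N$ is at least of order $\lambda/\log^3\lambda$. In an example whose control set contains a line, $\min(N,\lambda)$ is replaced by $\min(N,\sqrt\lambda)$.
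\end{abstract}

\section{Introduction}

Mean field games \cite{HMC,LL} replace a large population of agents by a continuum. The usual justification is that the resulting decentralized strategies form an $\epsilon$-Nash equilibrium of the finite game. For linear-quadratic (LQ) games with controls in a closed convex set this was proved in \cite{HHL,HHN}. LQ games with backward or forward-backward states, which model recursive utilities \cite{DE}, are treated in \cite{HWX,SS}, and a general well-posedness theorem for forward-backward states is given in \cite{ZH}. Zhang and Li \cite{ZL} combined the two features. Their agents choose controls in a closed convex set $U$ and pay for the squared distance between their own recursive utility $y^i$ and the average $y^{(N)}$. They obtained an $\epsilon$-Nash equilibrium with $\epsilon=O(N^{-1/2})$.

A stronger justification is the convergence of the exact Nash equilibria. For forward states, rates for open-loop equilibria were obtained in \cite{LT}, and mean square errors of order $1/N$ under monotonicity conditions in \cite{JT,BH}. In all these estimates the data are fixed as $N$ grows. A second large parameter appears in \cite{CGL}, where bounded velocity games give approximate equilibria for singular control games.

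Here we multiply the relative utility term of \cite{ZL} by a weight $\lambda$ and ask: \emph{how large must $N$ be, in terms of $\lambda$, for the mean field game to predict the cost of the exact equilibrium?} To our knowledge this question has not been considered. Let $J_{N,\lambda}$ and $J_{\infty,\lambda}$ be the two costs. We assume throughout that the coefficients are constant, the volatility is uncontrolled, the terminal utility is zero and the control enters the backward equation through an invertible matrix.

If $U=\R^m$, the relative error is at most $1/N$, whatever $\lambda$ is. A constraint such as $U=\R^m_+$ changes this. Suppose that $U$ is a polyhedral cone with interior points and no line, and that the noise in the utility flow is nondegenerate. Our main theorem gives, uniformly for large $N$ and $\lambda$,
\begin{equation}\label{intro}
J_{N,\lambda}=\kappa\Big(\log k-\frac12\log\log k\Big)+O(1),\qquad k=\min\Big(N,\frac{\lambda}{\log^3\lambda}\Big),
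\end{equation}
with an explicit $\kappa>0$. The case $N=\infty$ is included. So the mean field cost is correct up to a bounded error exactly when $N$ is at least of order $\lambda/\log^3\lambda$. The $\epsilon$-Nash property does not detect this threshold. For $\lambda=N^p$ with $p>1$, the decentralized strategies are an $o(1)$-Nash equilibrium, yet they cost every agent asymptotically $p$ times as much as the unique exact equilibrium.

The reason is that equal utilities force the differences between the agents' controls to be Gaussian. The common level of the controls must then lie so deep inside $U$ that these differences fit. A finite population has to fit only $N$ samples. The continuum has to fit all but a fraction $\log^3\lambda/\lambda$ of a Gaussian law, so it pays for extreme agents who are absent from a smaller population. This resembles the relation between scenario programs \cite{CC} and chance constraints, and the leading term in \eqref{intro} parallels the scaling laws for static chance-constrained programs in \cite{BJZ,DM}. The exponent $3$ is a dynamic effect. It reflects the short duration of high Gaussian excursions, known from \cite{Pi}, and the fact that a recursive utility foresees such an excursion only shortly before it occurs.

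The argument has the following steps.

\textit{Step 1:} We identify both equilibria as minimizers of convex functionals, using a potential in the sense of \cite{MS} (Proposition \ref{basic}).

\textit{Step 2:} We construct nearly optimal strategies and estimate their utilities with Nelson's hypercontractive inequality \cite{Ne} (Lemmas \ref{defect} and \ref{upper}).

\textit{Step 3:} We prove the matching lower bound in two parts.

\textit{Step 3-1:} We change the measure so that agent $1$ is among the most extreme of $k$ agents, while population averages keep their law (Lemmas \ref{tilt} and \ref{lower}).

\textit{Step 3-2:} An extreme agent may try to cancel its forward noise through the martingale part of its backward state. We show that this has a negligible effect when $U$ contains no line (Lemma \ref{mart}). When $U$ contains a line it can change the leading term (Theorem \ref{line}).

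Section \ref{sect2} sets up the game. Section \ref{sect3} states and proves the main results. The appendices contain the proofs of two preliminary facts.

\section{Preliminaries}\label{sect2}

We write $|v|_R^2=\langle Rv,v\rangle$, and $\mathbb B$ for the closed unit ball of $\R^m$. For a process, $\|u\|^2=\E\int_0^T|u_t|^2\dd t$, and $\|u\|_R$ and $\langle u,v\rangle_R$ are defined likewise. For a random variable, $\|\cdot\|_p$ is the norm of $L^p(\PP)$. The letter $C$ denotes positive constants that depend only on $T$, $U$ and the coefficients. They never depend on $N$ or $\lambda$.

Let $W^1,W^2,\dots$ be independent $d$-dimensional Brownian motions. Let $\mathbb F^i$ be the augmented filtration of $W^i$, let $\mathbb F=(\mathcal F_t)$ be that of $W=(W^1,\dots,W^N)$, and put $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Fix a nonempty closed convex set $U\subset\R^m$. The square integrable $U$-valued processes that are progressive for $\mathbb F$ form the set $\mathcal U^c_{ad}$ of centralized controls. Those progressive for $\mathbb F^i$ form the set $\mathcal U^{d,i}_{ad}$ of decentralized controls.

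For $N\geq2$, the state $(x^i,y^i)\in\R^n\times\R^m$ of agent $i$ solves
\begin{equation}\label{state}
\left\{\begin{aligned}
\dd x^i&=(Ax^i+Bu^i+Fx^{(N)}+b)\dd t+\sigma\dd W^i,&x^i_0&=x_0,\\
\dd y^i&=-(Mx^i+Sy^i+Hx^{(N)}+Vy^{(N)}+Ku^i+f)\dd t+\sum_{j=1}^Nz^{ij}\dd W^j,\quad&y^i_T&=0.
\end{aligned}\right.
\end{equation}
The superscript $(N)$ denotes the average over the agents. For $\lambda\geq1$ the cost of agent $i$ is
\begin{equation}\label{cost}
\mathcal J_i(u)=\frac12\E\Big[\int_0^T\big(|x^i-x^{(N)}|_Q^2+\lambda|y^i-y^{(N)}|_L^2+|u^i|_R^2\big)\dd t+|x^i_T-x^{(N)}_T|_G^2\Big].
\end{equation}
This is the model of \cite{ZL} with $D=0$, $\Phi=0$ and $\lambda L$ in place of $L$. We allow vector noise. We also include the integrands $z^{ij}$ with $j\neq i$, which are needed to solve the backward equation in $\mathbb F$. Let $U_\infty=\{v:U+v\subset U\}$ be the recession cone of $U$. We use the following conditions.

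\begin{description}
\item[(A1)] The coefficients are constant, $Q,G\geq0$, $L,R>0$, and $K$ is invertible.
\item[(A2)] $U_\infty$ has nonempty interior and contains no line.
\item[(A3)] $U$ is a polyhedron and $M\sigma\sigma^\top M^\top>0$.
\end{description}

\textbf{Problem (CC).} Find $u^*\in(\mathcal U^c_{ad})^N$ such that, for each $i$, $u^{*,i}$ minimizes $\mathcal J_i(\cdot,u^*_{-i})$ over $\mathcal U^c_{ad}$.

\textbf{Problem (LCC).} Replace $(x^{(N)},y^{(N)})$ in \eqref{state} and \eqref{cost} by deterministic functions $(\phi^1,\phi^2)$. Find such functions and an optimal control $\bar u^i\in\mathcal U^{d,i}_{ad}$ whose state satisfies $\E x^i=\phi^1$ and $\E y^i=\phi^2$.

\medskip
Define the free states of agent $i$ by
\[
\hat x^i_t=\int_0^te^{A(t-s)}(Bu^i_s\dd s+\sigma\dd W^i_s),\qquad
\hat y^i_t=\E_t\int_t^Te^{S(s-t)}(M\hat x^i_s+Ku^i_s)\dd s .
\]
By linearity, $x^i-x^{(N)}=\hat x^i-\hat x^{(N)}$ and $y^i-y^{(N)}=\hat y^i-\hat y^{(N)}$. We regard
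$X^i=(Q^{1/2}\hat x^i,(\lambda L)^{1/2}\hat y^i,G^{1/2}\hat x^i_T)$ as an element of the product of the corresponding $L^2$ spaces. Then $2\mathcal J_i=\|X^i-X^{(N)}\|^2+\|u^i\|_R^2$. Put
\[
\mathcal S_N=\frac1N\sum_{i=1}^N\mathcal J_i\quad\text{on }(\mathcal U^c_{ad})^N,\qquad
\mathcal S_\infty=\frac12\|X^1-\E X^1\|^2+\frac12\|u^1\|_R^2\quad\text{on }\mathcal U^{d,1}_{ad}.
\]
The next proposition collects what follows from convexity alone. It is proved in Appendix \ref{app1}. For the well-posedness of (LCC), compare \cite{ZL}.

\begin{proposition}\label{basic}
Assume \emph{(A1)} and let $\theta=1-1/N$. Problems \emph{(CC)} and \emph{(LCC)} have unique solutions. Permuting the Brownian motions permutes the components of $u^*$ in the same way. Let $J_{N,\lambda}=\mathcal J_i(u^*)$, and let $J_{\infty,\lambda}$ be the optimal cost in \emph{(LCC)}. Then:
\begin{enumerate}
\item[(i)] $\theta J_{N,\lambda}\leq\min\mathcal S_N\leq\min\mathcal S_\infty=J_{\infty,\lambda}$.
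\item[(ii)] $\mathcal J_i(\bar u)\leq J_{\infty,\lambda}$, and $\mathcal J_i(u^i,\bar u_{-i})\geq\theta^2J_{\infty,\lambda}$ for all $u^i\in\mathcal U^c_{ad}$.
\item[(iii)] $|J_{\infty,\lambda}-J_{N,\lambda}|\leq C\lambda J_{\infty,\lambda}/N$. If $U=\R^m$, then $\theta J_{\infty,\lambda}\leq J_{N,\lambda}\leq J_{\infty,\lambda}$.
\end{enumerate}
\end{proposition}

By (ii), $\bar u$ is an $\epsilon$-Nash equilibrium with $\epsilon=2J_{\infty,\lambda}/N$: no centralized deviation saves more than $\epsilon$.

We next describe the controls that equalize the utilities. Put $\hat M=K^{-1}M$, $\hat S=K^{-1}SK$, $\hat A=A-B\hat M$, and
\[
\zeta^i_t=\int_0^te^{\hat A(t-s)}\sigma\dd W^i_s,\qquad\xi^i=-\hat M\zeta^i,\qquad
\Sigma_t=\operatorname{Cov}(\xi^i_t)=\int_0^t\hat Me^{\hat As}\sigma\sigma^\top e^{\hat A^\top s}\hat M^\top\dd s .
\]
The control $\xi^i$, which need not take values in $U$, gives $\hat x^i=\zeta^i$ and $\hat y^i=0$. For a unit vector $\nu$ let $\sigma_\nu(t)=|\Sigma_t^{1/2}\nu|$. Under (A3) the increasing matrix function $\Sigma_t$ has a positive definite derivative at $0$, so
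\begin{equation}\label{rough}
C^{-1}t\leq\sigma_\nu(t)^2\leq Ct,\qquad0\leq t\leq T .
\end{equation}

Suppose that $U_\infty$ has nonempty interior, and fix $\ee$ with $\ee+\mathbb B\subset U_\infty$. Let $h_U(\nu)=\sup_{v\in U}\langle\nu,v\rangle$, and let $\mathcal N$ be the set of unit vectors with $h_U(\nu)<\infty$. Then
\begin{equation}\label{push}
U+v+p\ee\subset U\quad\text{if }|v|\leq p,\qquad\qquad\langle\nu,\ee\rangle\leq-1\quad\text{if }\nu\in\mathcal N .
\end{equation}
For $r\geq0$ let $c_t(r)$ be the point of least $R$-norm in the closed convex set
\begin{equation}\label{centres}
\mathcal D_t(r)=\{c:\ c+r\Sigma_t^{1/2}\mathbb B\subset U\}=\{c:\ \langle\nu,c\rangle+r\sigma_\nu(t)\leq h_U(\nu)\text{ for all }\nu\in\mathcal N\}.
\end{equation}
Let $c^\infty_t$ be the point of least $R$-norm with $c^\infty_t+\Sigma_t^{1/2}\mathbb B\subset U_\infty$, and set
\[
\Gamma(r)=\frac12\int_0^T|c_t(r)|_R^2\dd t,\qquad\kappa=\int_0^T|c^\infty_t|_R^2\dd t .
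\]
If $U$ is a cone, then $\Gamma(r)=\kappa r^2/2$. For $U=\R^m_+$ and $R=I$ one has $\kappa=\int_0^T\operatorname{Tr}\Sigma_t\,\dd t$. The following lemma is proved in Appendix \ref{app2}.

\begin{lemma}\label{geom}
Assume \emph{(A1)} and that $U_\infty$ has nonempty interior. Then $c_t(r)$ is continuous in $t$, $|c_t(r)|\leq C(1+r)$, and $\Gamma$ is convex. As $r\to\infty$, $c(r)/r\to c^\infty$ in $L^2$, so $\Gamma(r)/r^2\to\kappa/2$. For $r\leq r'$,
\begin{equation}\label{lip}
\tfrac12\|c(r')-c(r)\|_R^2\leq\Gamma(r')-\Gamma(r)\leq C(1+r')(r'-r).
\end{equation}
If \emph{(A2)} holds and $\Sigma_T\neq0$, then $\kappa>0$.
\end{lemma}

\section{Main result}\label{sect3}

Put
\[
N_\lambda=\Big\lfloor\frac{\lambda}{\log^3\lambda}\Big\rfloor,\qquad a_k=\sqrt{2\log k-\log\log k},
\]
and write $u^*=\bar u$ when $N=\infty$.

\begin{theorem}\label{main}
Assume \emph{(A1)} and \emph{(A2)}. There is a constant $C$ such that for all $\lambda\geq C$ and $C\leq N\leq\infty$, with $k=\min(N,N_\lambda)$,
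\begin{equation}\label{mainest}
\big|J_{N,\lambda}-\Gamma(a_k)\big|+\E\int_0^T\big|u^{*,i}_t-c_t(a_k)\big|^2\dd t\leq C\log\log k .
\end{equation}
If \emph{(A3)} also holds, the left side is at most $C$.
\end{theorem}

\begin{corollary}\label{cor}
Assume \emph{(A1)}, \emph{(A2)} and $\Sigma_T\neq0$, and let $N,\lambda\to\infty$.
\begin{enumerate}
\item[(i)] $J_{N,\lambda}\sim\kappa\log\min(N,\lambda)$ and $J_{\infty,\lambda}\sim\kappa\log\lambda$. Hence $J_{N,\lambda}/J_{\infty,\lambda}\to1$ if and only if $\liminf\log N/\log\lambda\geq1$.
\item[(ii)] If $\lambda=N^p$ with $p>1$ fixed, then $\bar u$ is an $O(N^{-1}\log N)$-Nash equilibrium, while
\[
\mathcal J_i(\bar u)/\mathcal J_i(u^*)\to p,\qquad\|\bar u^i-u^{*,i}\|_R^2\sim2\kappa(\sqrt p-1)^2\log N .
\]
\item[(iii)] Under \emph{(A3)},
\[
C^{-1}\log^+(N_\lambda/N)-C\leq J_{\infty,\lambda}-J_{N,\lambda}\leq C\log^+(N_\lambda/N)+C .
\]
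Thus $J_{\infty,\lambda}-J_{N,\lambda}$ stays bounded if and only if $\liminf N\log^3\lambda/\lambda>0$.
\end{enumerate}
\end{corollary}

The absence of lines in (A2) cannot be dropped, even for the leading term.

\begin{theorem}\label{line}
Assume \emph{(A1)} with $n=d=1$, $m=2$, $U=[0,\infty)\times\R$, $A=0$, $S=0$, $\sigma=1$, $B=(0,1)$, $M=(1,0)^\top$ and $K=L=R=I$. Then $\kappa=T^2/2$, and
$J_{N,\lambda}\sim\kappa\log\min(N,\sqrt\lambda)$ as $N,\lambda\to\infty$.
\end{theorem}

\begin{remark}
We do not identify the bounded term in Theorem \ref{main}. Under \emph{(A1)--(A3)} the mean field error is bounded for $N\geq N_\lambda$, but we know that it tends to zero only when $N/(\lambda\log\lambda)\to\infty$, from Proposition \ref{basic}(iii). Nothing is claimed for controlled volatility or a nonzero terminal utility.
\end{remark}

The proofs need five lemmas. From now on $k$ is a large integer, $\ell=\log k$ and $a=a_k$. If $\varphi$ is the standard normal density, then
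\begin{equation}\label{tail}
C^{-1}k^{-1}\leq\varphi(a)/a\leq Ck^{-1}.
\end{equation}
We use Nelson's inequality \cite{Ne} in the following form. Let $g',g''$ be independent standard Gaussian vectors, let $\tau\in[0,1]$, and put $g=\sqrt\tau g'+\sqrt{1-\tau}\,g''$. Then, for $p\geq1$ and measurable $\Psi\geq0$,
\begin{equation}\label{nelson}
\big\|\E[\Psi(g)\,|\,g']\big\|_p\leq\|\Psi(g)\|_{1+(p-1)\tau}.
\end{equation}

\subsection{The upper bound}

In this subsection (A1) holds, $U_\infty$ has nonempty interior, and $k=\min(N,N_\lambda)$. Let $r=a$ if (A3) holds, and $r=\sqrt{2\ell+(m+8)\log\ell}$ otherwise. Write $c=c(r)$ and define the defect
\[
\Delta^i_t=\min\{p\geq0:\ c_t+\xi^i_t+p\ee\in U\}.
\]
We omit the index $i$ when only one agent is involved.

\begin{lemma}\label{defect}
For $0\leq t\leq T$ and $1\leq q\leq3$,
\[
\E\Delta_t^q\leq\frac{C}{k\ell^{q/2}},\qquad
\E\Big(\E_t\int_t^T\Delta_s\dd s\Big)^2\leq\frac{C}{k\ell^3},\qquad
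\E\Big(\int_0^T\Delta_s\dd s\Big)^3\leq\frac{C}{k\ell^{7/2}}.
\]
\end{lemma}

\paragraph{Proof.}
Suppose first that (A3) fails. The vector $\xi_t$ has the law of $\Sigma_t^{1/2}g$, with $g$ standard Gaussian in $\R^m$. By \eqref{push},
\[
\E\Delta_t^q\leq C\,\E\big((|g|-r)^+\big)^q\leq Cr^me^{-r^2/2}\leq Ck^{-1}\ell^{-4}.
\]
All three bounds follow from Jensen's inequality.

Now assume (A3), and let $\mathcal N_0$ be the finite set of outer unit normals to the facets of $U$. By \eqref{push} and \eqref{centres}, for $s>0$,
\[
\Delta_s\leq C\max_{\nu\in\mathcal N_0}(g^\nu_s-a)^+,\qquad g^\nu_s=\langle\nu,\xi_s\rangle/\sigma_\nu(s).
\]
Each $g^\nu_s$ is standard normal, so
$\E((g^\nu_s-a)^+)^q\leq\varphi(a)\int_0^\infty v^qe^{-av}\dd v\leq Ck^{-1}\ell^{-q/2}$. This is the first bound.

For $t\leq s$, the conditional variance of $g^\nu_s$ given $\mathcal F_t$ is $1-\tau=\sigma_\nu(s-t)^2/\sigma_\nu(s)^2$. By \eqref{rough} it is at least $(s-t)/C$. Apply \eqref{nelson} with $p=2$, and note that $1/(1+\tau)\geq1/2+(1-\tau)/4$. For $q\in\{1,3/2\}$ this gives
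\begin{equation}\label{decay}
\big\|\E_t[\Delta_s^q]\big\|_2\leq C\ell^{-q/2}k^{-1/2}e^{-\ell(s-t)/C}.
\end{equation}
Integrating the case $q=1$ in $s$ proves the second bound. For $t\leq t'\leq s$, H\"older's inequality and the case $q=3/2$ give
\[
\E[\Delta_t\Delta_{t'}\Delta_s]\leq\|\Delta_{t'}\|_3\Big(\|\Delta_t^{3/2}\|_2\,\big\|\E_t[\Delta_s^{3/2}]\big\|_2\Big)^{2/3}\leq Ck^{-1}\ell^{-3/2}e^{-\ell(s-t)/C}.
\]
Integration over $t\leq t'\leq s$ contributes a factor $C\ell^{-2}$, which proves the third bound.\hfill$\Box$

\begin{lemma}\label{upper}
We have $J_{N,\lambda}\leq\Gamma(a)+C\log\ell$. Under \emph{(A3)}, $J_{N,\lambda}\leq\Gamma(a)+C$.
\end{lemma}

\paragraph{Proof.}
By \eqref{lip}, $\Gamma(r)\leq\Gamma(a)+C\log\ell$. Also $\Gamma(r)/N\leq C\ell/k\leq C$. By Proposition \ref{basic}(i), it is therefore enough to bound one of $\min\mathcal S_N$ and $\min\mathcal S_\infty$ by $\Gamma(r)+C$. We use controls $u^i=c+\xi^i+w^i$ with $\|w^i\|\leq C\ell^{-1/2}$. Since $\E\xi^i=0$ and $\|c\|\leq C\sqrt\ell$, such controls satisfy $\frac12\|u^i\|_R^2\leq\Gamma(r)+C$. It remains to make them admissible with a bounded state cost.

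\emph{Case $k=N$.} Take $w^i=\ee\max_{j\leq N}\Delta^j$. Then $u^i\in\mathcal U^c_{ad}$ and $\|w^i\|^2\leq Ck\|\Delta\|^2\leq C/\ell$. The process $c+w^i$ is the same for all agents. Hence $\hat y^i-\hat y^{(N)}=0$ and $\hat x^i-\hat x^{(N)}=\zeta^i-\zeta^{(N)}$, and the state cost in $\mathcal S_N$ is bounded.

\emph{Case $k=N_\lambda$.} Now $\lambda\leq Ck\ell^3$. Define
\[
\Upsilon_t=\int_0^te^{\hat A(t-s)}B\ee\,\Delta_s\dd s,\qquad
\Delta'=\big(|\hat M\Upsilon|-\ell^{-1/2}\big)^+,\qquad
w=\Delta\ee-\hat M\Upsilon+(\ell^{-1/2}+\Delta')\ee .
\]
The control $c+\xi+w$ is decentralized, and it takes values in $U$ by \eqref{push}. Since $(\Delta')^2\leq\ell^{1/2}|\hat M\Upsilon|^3$, Lemma \ref{defect} gives $\|\Delta'\|^2\leq C/(k\ell^3)$ and $\|w\|\leq C\ell^{-1/2}$.

We compute the free states by linearity. The control $-\hat M(\zeta+\Upsilon)+\Delta\ee$ gives
\[
\hat x=\zeta+\Upsilon,\qquad\hat y_t=\E_t\int_t^Te^{S(s-t)}K\ee\,\Delta_s\dd s .
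\]
Adding the deterministic term $c+\ell^{-1/2}\ee$ does not change $X-\E X$. Adding $\Delta'\ee$ changes $\hat x_t$ and $\hat y_t$ by at most $C\|\Delta'\|$ in $L^2(\PP)$. By Lemma \ref{defect},
$\|X-\E X\|^2\leq C+C\lambda/(k\ell^3)\leq C$.\hfill$\Box$

\subsection{The lower bound}

In this subsection (A1) holds, $U_\infty$ has nonempty interior, and $k$ is any large integer with
\begin{equation}\label{stand}
k\leq N,\qquad k\ell^3\leq\lambda,\qquad J_{N,\lambda}\leq C\ell .
\end{equation}
Let $u=u^*$. If $N=\infty$, we take $W=(W^1,\dots,W^k)$ with its filtration, and the superscript $(N)$ means expectation. Put
\[
\tilde u=u^1-u^{(N)},\qquad\tilde x=\hat x^1-\hat x^{(N)},\qquad Y=K^{-1}(\hat y^1-\hat y^{(N)}),
\]
and define $\tilde W$, $\tilde\zeta$, $\tilde\xi$ in the same way as $\tilde u$. For some square integrable matrix process $Z$,
\begin{equation}\label{rel}
\dd\tilde x=(A\tilde x+B\tilde u)\dd t+\sigma\dd\tilde W,\qquad
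\dd Y=-(\hat M\tilde x+\hat SY+\tilde u)\dd t+Z\dd W .
\end{equation}
Here $\tilde x_0=0$ and $Y_T=0$. Also $Y_0=0$, because $Y_0$ is deterministic and has mean zero by symmetry. Let $\eta_t=\sqrt{k\ell^3}\,\|Y_t\|_2$. By \eqref{stand},
\begin{equation}\label{apriori}
\|u^{(N)}\|^2\leq\|u^1\|^2\leq C\ell,\qquad\|\eta\|^2\leq\lambda\|Y\|^2\leq C\ell .
\end{equation}

Call a pair $(s,\nu)$ \emph{active} if $0<s\leq T-1/\ell$, $\nu\in\mathcal N$ and $\sigma_\nu(s)\geq1/\ell$. For an active pair set
\[
\gamma_t=-\frac{\sigma^\top e^{\hat A^\top(s-t)}\hat M^\top\nu}{\sigma_\nu(s)}\mathbf 1_{\{t\leq s\}},\qquad
\tau_t=\int_0^t|\gamma_v|^2\dd v,\qquad
g^j=\int_0^T\langle\gamma_t,\dd W^j_t\rangle=\frac{\langle\nu,\xi^j_s\rangle}{\sigma_\nu(s)} .
\]
Then $\tau_s=1$ and the $g^j$ are independent standard normal variables. Define a probability $\PP'$, with expectation $\E'$, by
\[
\frac{\dd\PP'}{\dd\PP}=\pi=\frac{k\,e^{3ag^1}}{\sum_{j\leq k}e^{3ag^j}} .
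\]
Up to the factor $k$, this is a low temperature Gibbs weight of the random energy model \cite{De}. The $k$ densities obtained by singling out each of the agents $1,\dots,k$ have average $1$. So a random variable that is invariant under permutations of $W^1,\dots,W^k$ has the same law under $\PP'$ and $\PP$. By Proposition \ref{basic}, this applies to all population averages. Since $\pi\leq k$, every $\PP$-integrable variable is $\PP'$-integrable. The constants below do not depend on $(s,\nu)$.

\begin{lemma}\label{tilt}
Let $\delta_t=\ell^{-3/2}e^{-\ell(1-\tau_t)/8}$. Then:
\begin{enumerate}
\item[(i)] $\E'g^1\geq a-C/a$.
\item[(ii)] $W-\int_0^\cdot\beta_t\dd t$ is a $\PP'$-Brownian motion for a process $\beta$ with $|\beta_t|\leq C\sqrt\ell\,|\gamma_t|$.
\item[(iii)] $\E'|Y_t|\leq(\E'|Y_t|^{3/2})^{2/3}\leq\delta_t\eta_t$. In particular $\E'\int_0^T|Y_t|\dd t\leq C/\ell$.
\end{enumerate}
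\end{lemma}

\paragraph{Proof.}
(i) Let $w_j=a(g^j-a)$, $w_*=\max_{j\leq k}w_j$, and $p_j=e^{3w_j}/\sum_{i\leq k}e^{3w_i}$. By symmetry, $a(\E'g^1-a)=\E\sum_jp_jw_j$. The function $q\mapsto\log\sum_je^{qw_j}$ is convex, so
\[
\sum_jp_jw_j\geq\log\sum_je^{3w_j}-\log\sum_je^{2w_j}\geq3w_*-2w_*^+-\log\sum_j\min(e^{2w_j},1).
\]
By \eqref{tail}, the density of $w_j$ at $w$ is at most $Ck^{-1}e^{-w}$. Jensen's inequality then bounds the expectation of the last logarithm by $C$. As $3w_*-2w_*^+\geq-3w_*^-$, it remains to bound $\E w_*^-$.

For $v\geq0$ we have $\PP(g^1>v)\geq\varphi(v)/(1+v)$. Hence $k\PP(w_1>-t)\geq e^{t/2}/C$ for $0\leq t\leq a^2$, and so $\PP(w_*\leq-t)\leq\exp(-e^{t/2}/C)$. For $t>a^2$ we have $\PP(w_*\leq-t)\leq2^{1-k}\PP(g^1\leq a-t/a)$. Integration in $t$ gives $\E w_*^-\leq C+2^{1-k}a\leq C$.

(ii) As a function of $(g^1,\dots,g^k)$, $\pi$ satisfies $|\nabla\pi|\leq6a\pi$. By the Clark--Ocone formula, the martingale $\pi_t=\E_t\pi$ has differential $\sum_{j\leq k}\E_t[\partial_j\pi]\langle\gamma_t,\dd W^j_t\rangle$. Girsanov's theorem gives the claim, with $\beta^j_t=\gamma_t\E_t[\partial_j\pi]/\pi_t$ for $j\leq k$ and $\beta^j=0$ for $j>k$.

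(iii) Since $0\leq\pi\leq k$ and $\E\pi=1$, we have $\|\pi\|_p\leq k^{1-1/p}$. By \eqref{nelson},
\[
\|\pi_t\|_4\leq\|\pi\|_{1+3\tau_t}\leq k^{3\tau_t/(1+3\tau_t)}\leq k^{3/4}e^{-3\ell(1-\tau_t)/16}.
\]
H\"older's inequality gives $\E'|Y_t|^{3/2}\leq\|\pi_t\|_4\|Y_t\|_2^{3/2}\leq(\delta_t\eta_t)^{3/2}$. The last claim follows from $\delta_t\leq\ell^{-3/2}$ and \eqref{apriori}.\hfill$\Box$

\medskip
Under $\PP'$ the martingale part of $Y$ acquires the drift $Z\beta$. We measure it by the finite quantity
\[
\alpha=\alpha(s,\nu)=\E'\int_0^T|Z_t|\,|\beta_t|\dd t .
\]

\begin{lemma}\label{lower}
Suppose that a measurable function $\rho\geq0$ satisfies
\begin{equation}\label{rho}
\sqrt\ell\,\alpha(s,\nu)\leq\rho_s\ \text{ for all active }(s,\nu),\qquad\int_0^T\rho_s\dd s\leq C\big(1+(\lambda\|Y\|^2)^{3/4}\big).
\end{equation}
Then $J_{N,\lambda}\geq\Gamma(a)+C^{-1}\|u^1-c(a)\|^2-C$.
\end{lemma}

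\paragraph{Proof.}
Write $c=c(a)$. Let $\mu_t=\E u^1_t$, extended by zero outside $[0,T]$, and let $\bar\mu_s=\ell\int_s^{s+1/\ell}\mu_t\dd t$. We first show that a small shift moves $\bar\mu_s$ into $\mathcal D_s(a)$.

Fix an active pair and put $s'=s+1/\ell$. By \eqref{rel}, the process $\chi=\tilde x+BY-\tilde\zeta$ solves
\[
\dd\chi=\big(\hat A\chi-(\hat AB+B\hat S)Y\big)\dd t+BZ\dd W,\qquad\chi_0=0 .
\]
Lemma \ref{tilt} therefore gives $|\E'\chi_t|\leq C(\alpha+1/\ell)$ for all $t$. Since $\beta$ vanishes after time $s$, \eqref{rel} also gives
\begin{equation}\label{window}
\ell\int_s^{s'}\E'\tilde u_t\dd t=\ell\,\E'(Y_s-Y_{s'})+\ell\int_s^{s'}\E'\big(\tilde\xi_t-\hat M\chi_t+(\hat MB-\hat S)Y_t\big)\dd t .
\end{equation}
The first term on the right has norm at most $\ell^{-1/2}(\eta_s+\eta_{s'})$. By the Cauchy--Schwarz inequality, $\ell\int_s^{s'}\E'|Y_t|\dd t\leq\ell^{-1}\|\eta\|\leq C\ell^{-1/2}$. Next, $\E'\xi^{(N)}_t=0$, and $|\E'\zeta^1_s|\leq C\sqrt\ell$ by Lemma \ref{tilt}(ii). So for $t\in[s,s']$,
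\[
\E'\tilde\xi_t=-\hat Me^{\hat A(t-s)}\E'\zeta^1_s=\E'\xi^1_s+O(\ell^{-1/2}).
\]
By Lemma \ref{tilt}(i), $\langle\nu,\E'\xi^1_s\rangle\geq a\sigma_\nu(s)-C\ell^{-1/2}$. Finally, $\E'u^{(N)}_t=\mu_t$. Adding $\bar\mu_s$ to the left side of \eqref{window} thus gives $\ell\int_s^{s'}\E'u^1_t\dd t$, which lies in $U$. We conclude that
\begin{equation}\label{half}
\langle\nu,\bar\mu_s\rangle+a\sigma_\nu(s)\leq h_U(\nu)+\ell^{-1/2}\bar\rho_s,\qquad\bar\rho_s=C(1+\eta_s+\eta_{s+1/\ell}+\rho_s).
\end{equation}
If $\sigma_\nu(s)<1/\ell$, this holds simply because $\bar\mu_s\in U$. So \eqref{half} is true for all $\nu\in\mathcal N$ and $0<s\leq T-1/\ell$.

By \eqref{push} and \eqref{centres}, $\bar\mu_s+\ell^{-1/2}\bar\rho_s\ee\in\mathcal D_s(a)$. The point $c_s$ has least $R$-norm in this set, and $|c_s|\leq C\sqrt\ell$. Hence $\langle Rc_s,\bar\mu_s-c_s\rangle\geq-C\bar\rho_s$, that is,
\[
|\bar\mu_s|_R^2\geq|c_s|_R^2+|\bar\mu_s-c_s|_R^2-C\bar\rho_s .
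\]
Let $c^\circ=c\mathbf 1_{[0,T-1/\ell]}$, so that $\|c-c^\circ\|^2\leq C$. We integrate and use \eqref{rho} and \eqref{apriori}. With norms taken over $\R$,
\[
\|\bar\mu\|_R^2\geq2\Gamma(a)+\|\bar\mu-c^\circ\|_R^2-C-C(\lambda\|Y\|^2)^{3/4}.
\]
After rescaling the frequency, the map $\mu\mapsto\bar\mu$ has the Fourier multiplier $\mathfrak m(v)=(e^{\mathrm iv}-1)/(\mathrm iv)$. It satisfies $|1-\mathfrak m|^2\leq C\min(v^2,1)\leq C(1-|\mathfrak m|^2)$. Therefore
\[
\|u^1\|_R^2=\|u^1-\mu\|_R^2+\|\mu\|_R^2\geq\|u^1-\mu\|_R^2+C^{-1}\|\mu-\bar\mu\|_R^2+\|\bar\mu\|_R^2 .
\]
Since $J_{N,\lambda}\geq\frac12\|u^1\|_R^2+C^{-1}\lambda\|Y\|^2$, the triangle inequality yields
\[
J_{N,\lambda}\geq\Gamma(a)+C^{-1}\|u^1-c\|^2-C+C^{-1}\lambda\|Y\|^2-C(\lambda\|Y\|^2)^{3/4}.
\]
The sum of the last two terms is bounded below by a constant.\hfill$\Box$

\medskip
The next lemma is the only one of the five that uses the absence of lines.

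\begin{lemma}\label{mart}
Assume also \emph{(A2)}. For every active pair,
\[
\sqrt\ell\,\alpha\leq C+C\int_0^s\ell|\gamma_t|^2e^{-\ell(1-\tau_t)/8}\,\eta_t^{3/2}\dd t .
\]
\end{lemma}

\paragraph{Proof.}
As $U_\infty$ contains no line, some vector $\nu_0$ satisfies $\langle\nu_0,v\rangle\geq2|v|$ on $U_\infty$. Every limiting direction of an unbounded sequence in $U$ belongs to $U_\infty$. Hence $|v|\leq C+\langle\nu_0,v\rangle$ on $U$, and
\begin{equation}\label{onesided}
|\tilde u|\leq C+C|u^{(N)}|+\langle\nu_0,\tilde u\rangle .
\end{equation}
Let $I(t)=\E'\int_0^t|\tilde u_v|\dd v$. The forward equation in \eqref{rel} and Lemma \ref{tilt}(ii) give $\E'|\tilde x_t|\leq C(\sqrt\ell+I(t))$. The backward equation gives
\[
\E'\int_0^t\tilde u_v\dd v=-\E'Y_t+\E'\int_0^t(Z\beta-\hat M\tilde x-\hat SY)\dd v .
\]
Moreover $\E'\int_0^T|u^{(N)}|\dd t=\E\int_0^T|u^{(N)}|\dd t\leq C\sqrt\ell$. So \eqref{onesided} implies
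\[
I(t)\leq C\Big(\sqrt\ell+\alpha+\E'|Y_t|+\int_0^tI(v)\dd v\Big).
\]
Gronwall's inequality and Lemma \ref{tilt}(iii) give $\int_0^TI\,\dd t\leq C(\sqrt\ell+\alpha)$. Since $Y_T=0$, the same bound holds for $I(T)$. Thus the drift of $Y$ under $\PP'$ satisfies
\begin{equation}\label{drift}
\E'\int_0^T|Z\beta-\hat M\tilde x-\hat SY-\tilde u|\dd t\leq C(\sqrt\ell+\alpha).
\end{equation}

We now use \eqref{drift} and the smallness of $Y$ to control $Z$. Put
\[
\Theta_t=\delta_t\Big(1+\frac{|Y_t|}{\delta_t}\Big)^{3/2},\qquad\omega=\int_0^s\ell|\gamma_t|^2\delta_t(1+\eta_t^{3/2})\dd t .
\]
By Lemma \ref{tilt}(ii) and (iii), $\E'\int_0^T|\beta|^2\Theta\,\dd t\leq C\omega$. Define $\psi$ on $\R$ by $\psi(0)=\psi'(0)=0$ and $\psi''(y)=(1+|y|)^{-3/2}$. Then $|\psi'|\leq2$ and $|\psi(y)-y\psi'(y)|\leq2|y|$.

Let $Y^l$ be a coordinate of $Y$ and $Z^l$ the corresponding row of $Z$. Apply It\^o's formula under $\PP'$ to $\delta_t\psi(Y^l_t/\delta_t)$, which vanishes at $0$ and at $T$. The stochastic integral has mean zero. Since $\dot\delta_t=\ell|\gamma_t|^2\delta_t/8$, the time derivative contributes at most $2\int_0^s\dot\delta_t\eta_t\dd t\leq C\omega$ in absolute value. The first order term is controlled by \eqref{drift}. The integrand of the second order term is at least $|Z^l|^2/(2\Theta)$. Summing over $l$ gives
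\[
\E'\int_0^T\frac{|Z_t|^2}{\Theta_t}\dd t\leq C(\sqrt\ell+\alpha+\omega).
\]
By the Cauchy--Schwarz inequality, $\alpha^2\leq C\omega(\sqrt\ell+\alpha+\omega)$. Hence
$\alpha\leq C(\ell^{1/4}\omega^{1/2}+\omega)\leq C(\ell^{-1/2}+\ell\omega)$. This is the claim, because $\int_0^s\ell|\gamma_t|^2e^{-\ell(1-\tau_t)/8}\dd t\leq8$.\hfill$\Box$

\subsection{Proofs of the main results}

\noindent\textbf{Proof of Theorem \ref{main}:}
Let $k=\min(N,N_\lambda)$. Lemma \ref{upper} gives the upper bounds on $J_{N,\lambda}$ and shows that \eqref{stand} holds.

Assume (A3). By \eqref{rough}, $|\gamma_t|^2\leq C/s$ and $1-\tau_t=\sigma_\nu(s-t)^2/\sigma_\nu(s)^2\geq(1-t/s)/C$ for $t\leq s$. Substitute $t=vs$ in Lemma \ref{mart}. The first condition in \eqref{rho} then holds with
\[
\rho_s=C+C\int_0^1\ell e^{-\ell(1-v)/C}\eta_{vs}^{3/2}\dd v .
\]
H\"older's inequality gives $\int_0^T\eta_{vs}^{3/2}\dd s\leq Cv^{-3/4}\|\eta\|^{3/2}$, and $\int_0^1\ell e^{-\ell(1-v)/C}v^{-3/4}\dd v\leq C$. So the second condition follows from \eqref{apriori}. Lemmas \ref{upper} and \ref{lower} now bound the left side of \eqref{mainest} by $C$.

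Without (A3), apply the lower bound with $k'=\lfloor k/\ell^4\rfloor$ in place of $k$. With $\ell'=\log k'$ we have $\ell'\geq\ell/2$ and $k'\ell'^{\,7}\leq\lambda$. So \eqref{stand} holds, and the corresponding $\eta$ satisfies $\|\eta\|^2\leq\ell'^{\,-4}\lambda\|Y\|^2$. For active pairs $|\gamma_t|\leq C\ell'$, and Lemma \ref{mart} gives
\[
\sqrt{\ell'}\,\alpha\leq C+C\ell'^{\,3}\|\eta\|^{3/2}\leq C+C(\lambda\|Y\|^2)^{3/4}.
\]
By Lemma \ref{lower}, $J_{N,\lambda}\geq\Gamma(a_{k'})+C^{-1}\|u^1-c(a_{k'})\|^2-C$. Since $0\leq a_k-a_{k'}\leq C\ell^{-1/2}\log\ell$, \eqref{lip} and Lemma \ref{upper} give \eqref{mainest}.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}:}
Part (i) follows from $\Gamma(a_k)\sim\kappa\log k$ and $\log N_\lambda\sim\log\lambda$. The first two claims of (ii) follow from (i) and Proposition \ref{basic}(ii). For the third, Theorem \ref{main} and Lemma \ref{geom} show that $u^{*,i}/\sqrt{2\log N}\to c^\infty$ and $\bar u^i/\sqrt{2\log N}\to\sqrt p\,c^\infty$ in $L^2$.

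For (iii), let $r\leq r'$ with $r'$ large. By convexity,
\[
\Gamma(r')-\Gamma(r)\geq\frac{\Gamma(r')-\Gamma(0)}{r'}(r'-r)\geq C^{-1}r'(r'-r).
\]
Together with \eqref{lip}, this shows that $\Gamma(r')-\Gamma(r)$ is comparable to $r'^2-r^2$. For $r=a_k$ and $r'=a_{N_\lambda}$, the latter is comparable to $\log(N_\lambda/k)=\log^+(N_\lambda/N)$. Now apply Theorem \ref{main} to $N$ and to $\infty$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{line}:}
Here $\hat A=0$ and $\xi^i=(-W^i,0)^\top$. So $c_t(r)=(r\sqrt t,0)^\top$ and $\kappa=T^2/2$. Lemma \ref{upper} gives $J_{N,\lambda}\leq(\kappa+o(1))\log\min(N,\lambda)$.

For the lower bound let $N'=\min(N,\sqrt\lambda)$ and $k=\lfloor N'/\log^3N'\rfloor$. Then \eqref{stand} holds and $k\ell^3\leq\sqrt\lambda$. It\^o's formula for $|Y|^2$ and \eqref{apriori} give
$\|Z\|^2\leq C\|Y\|(1+\|\tilde u\|)\leq C\ell/\sqrt\lambda$. Since $\pi\leq k$, it follows that $\alpha\leq C\sqrt{k\ell}\,\|Z\|\leq C\ell^{-1/2}$. Lemma \ref{lower} then gives $J_{N,\lambda}\geq\Gamma(a_k)-C\sim\kappa\log N'$.

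By Proposition \ref{basic}(i), it remains to show that $\min\mathcal S_\infty\leq(\kappa+o(1))\log\sqrt\lambda$. We let the agent cancel its noise once that noise reaches a barrier. Write $W=W^1$, fix $\varepsilon>0$, and put
\[
h=\lambda^{-1/2},\qquad r_t=\sqrt{(t+\varepsilon)\log\lambda},\qquad\tau=\inf\{t:W_t\geq r_t\}.
\]
We have $\PP(\max_{t\leq j\varepsilon}W_t\geq\sqrt{j\varepsilon\log\lambda})\leq h$ for each $j\geq1$, so $\PP(\tau\leq T)\leq C_\varepsilon h$. Let $\mathcal M_t=\int_0^t\mathbf 1_{\{\tau<s\leq T-h\}}\dd W_s$, with $\mathcal M_t=0$ for $t<0$. Take the second coordinate of the control to be $u_{2,t}=-(\mathcal M_t-\mathcal M_{t-h})/h$. Then $\int_0^tu_{2,s}\dd s=-h^{-1}\int_{t-h}^t\mathcal M_s\dd s$, which equals $-\mathcal M_T$ at $t=T$. Hence
\[
\hat y_{2,t}=\frac1h\int_{t-h}^t(\mathcal M_s-\mathcal M_t)\dd s,\qquad
\hat x_t=W_{t\wedge\tau\wedge(T-h)}+(W_t-W_{t\wedge(T-h)})-\hat y_{2,t}.
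\]
For $|t-s|\leq h$ we have $\E|\mathcal M_t-\mathcal M_s|^2\leq C_\varepsilon h^2$ and $\E|\mathcal M_t-\mathcal M_s|^4\leq Ch^2$. Therefore
\[
\|u_2\|^2+\lambda\|\hat y_2\|^2\leq C_\varepsilon,\qquad\E\hat x_t^2\leq C,\qquad\E\big((\hat x_t-r_t)^+\big)^4\leq C/\lambda .
\]
Take the first coordinate to be $u_1=(r+1-\hat x)^+$. Then $\hat x+u_1=r+1+(\hat x-r-1)^+$, and the square of the last term is at most $((\hat x-r)^+)^4$. So $\lambda\|\hat y_1-\E\hat y_1\|^2\leq C$. Altogether
\[
\mathcal S_\infty(u)\leq\tfrac12\|r\|^2+C_\varepsilon\sqrt{\log\lambda}=(\kappa+\varepsilon T+o(1))\log\sqrt\lambda .
\]
As $\varepsilon$ is arbitrary, the theorem follows.\hfill$\Box$

\appendix

\section{Proof of Proposition \ref{basic}}\label{app1}

The map $u^i\mapsto X^i$ is affine. Its linear part $\Lambda$ does not depend on $i$, and $\|\Lambda v\|^2\leq C\lambda\|v\|_R^2$. The cost $\mathcal J_i$ is convex in $u^i$, and its derivative in the direction $v$ is
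$\theta\langle X^i-X^{(N)},\Lambda v\rangle+\langle u^i,v\rangle_R$. This is also the derivative in $u^i$ of
\[
\mathcal P(u)=\frac12\sum_{j=1}^N\big(\theta\|X^j-X^{(N)}\|^2+\|u^j\|_R^2\big).
\]
So the Nash equilibria are exactly the minimizers of $\mathcal P$ on the closed convex product set $(\mathcal U^c_{ad})^N$. As $\mathcal P$ is continuous and strongly convex, there is exactly one. The functional $\mathcal P$ is invariant under simultaneous permutations of the agents and their Brownian motions, so uniqueness gives the stated symmetry.

In (LCC), the state is the free state plus a deterministic function that does not depend on the control. For any given $\bar u^i$, the consistency equations for $(\phi^1,\phi^2)$ are a forward and a backward linear ordinary differential equation, which can be solved in turn. Let $\bar X^i$ correspond to $\bar u^i$, and put $\phi=\E\bar X^i$. Then $\bar u^i$ solves (LCC) if and only if it minimizes $\frac12\|X^i-\phi\|^2+\frac12\|u^i\|_R^2$, that is,
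\begin{equation}\label{VI}
\langle\bar X^i-\phi,\Lambda(u^i-\bar u^i)\rangle+\langle\bar u^i,u^i-\bar u^i\rangle_R\geq0\qquad\text{for all }u^i\in\mathcal U^{d,i}_{ad}.
\end{equation}
This is the optimality condition for the strongly convex functional $\mathcal S_\infty$. Hence (LCC) has a unique solution, with cost $\min\mathcal S_\infty$. Conditioning on $W^i$ maps $\mathcal U^c_{ad}$ into $\mathcal U^{d,i}_{ad}$ and commutes with $\Lambda$. So \eqref{VI} holds for all $u^i\in\mathcal U^c_{ad}$.

(i) By independence, $\|\bar X^i-\bar X^{(N)}\|^2=\theta\|\bar X^i-\phi\|^2$. Hence
$\theta J_{\infty,\lambda}\leq\mathcal J_i(\bar u)=\mathcal S_N(\bar u)\leq J_{\infty,\lambda}$. Also $\theta\mathcal S_N\leq\mathcal P/N\leq\mathcal S_N$, which gives $\theta J_{N,\lambda}\leq\min\mathcal P/N\leq\min\mathcal S_N$.

(ii) The first claim was just shown. Let $v=u^i-\bar u^i$ and $\chi=(N-1)^{-1}\sum_{j\neq i}(\bar X^j-\phi)$. Then $\chi$ is orthogonal to $\bar X^i-\phi$. Expanding the squares and using \eqref{VI},
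\[
2\mathcal J_i(u^i,\bar u_{-i})\geq\theta^2\big(\|\bar X^i-\phi+\Lambda v-\chi\|^2+\|\bar u^i+v\|_R^2\big)\geq2\theta^2J_{\infty,\lambda}.
\]

(iii) For any profile put $v^i=u^i-\bar u^i$. Expanding $\mathcal S_N$ at $\bar u$ and using \eqref{VI},
\[
\mathcal S_N(u)\geq\mathcal S_N(\bar u)+\frac1N\sum_i\Big(\frac12\|v^i\|_R^2-\langle\bar X^{(N)}-\phi,\Lambda v^i\rangle\Big)\geq\theta J_{\infty,\lambda}-C\lambda\|\bar X^{(N)}-\phi\|^2 .
\]
Since $\|\bar X^{(N)}-\phi\|^2\leq2J_{\infty,\lambda}/N$, this and (i) give the first claim. If $U=\R^m$, then \eqref{VI} is an equality, and deterministic variations give $\E\bar u^i=0$. The profile $(\bar u^i-\bar u^{(N)})_{i\leq N}$ is then a critical point of the convex functional $\mathcal S_N$, with value $\theta J_{\infty,\lambda}$. The second claim follows from $\min\mathcal S_N\leq J_{N,\lambda}\leq\theta^{-1}\min\mathcal S_N$.\hfill$\Box$

\section{Properties of inscribed ellipsoids}\label{app2}

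\paragraph{Proof of Lemma \ref{geom}.}
By \eqref{push}, a translation by $|r'\Sigma_{t'}^{1/2}-r\Sigma_t^{1/2}|\,\ee$ maps $\mathcal D_t(r)$ into $\mathcal D_{t'}(r')$. Since $\mathcal D_t(0)=U$, these sets are nonempty and $|c_t(r)|\leq C(1+r)$. They are also continuous in $t$ for the Hausdorff distance, so $c_t(r)$ is continuous.

Let $r\leq r'$. The same translation gives $|c_t(r')|_R\leq|c_t(r)|_R+C(r'-r)$, which implies the right inequality in \eqref{lip}. Since $\mathcal D_t(r')\subset\mathcal D_t(r)$, we have $\langle Rc_t(r),c_t(r')-c_t(r)\rangle\geq0$, which implies the left one. The constraints in \eqref{centres} are jointly linear in $(c,r)$, so $\Gamma$ is convex.

Fix $u_0\in U$. Then $u_0+rc^\infty_t\in\mathcal D_t(r)$, so $\limsup_{r\to\infty}|c_t(r)|_R/r\leq|c^\infty_t|_R$. Any limit point $c'$ of $c_t(r)/r$ satisfies $c'+\Sigma_t^{1/2}\mathbb B\subset U_\infty$, and therefore equals $c^\infty_t$. Dominated convergence gives the limit in $L^2$.

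Finally, if $c^\infty_t=0$, then the cone $U_\infty$ contains the range of $\Sigma_t$. Under (A2) this forces $\Sigma_t=0$. If $\Sigma_T\neq0$, then $\Sigma_t\neq0$ for $t$ near $T$, and so $\kappa>0$.\hfill$\Box$

\end{document}
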